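# On Finite-Memory Purification of Belief-Free Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-free equilibria sustain cooperation in the repeated prisoners' dilemma through finely tuned randomization. Harsanyi's purification test asks whether this randomization can arise from small private payoff shocks. Bhaskar, Mailath and Morris (2008) showed that the completely mixed equilibria of Ely and Välimäki pass the test with infinite memory, and fail it for almost all shock distributions with one-period memory. We settle the case of finite memory, and the answer is arithmetic. Suppose the payoffs and the discount factor are algebraic numbers. Then such an equilibrium can be purified with finite memory, for generic shock distributions, if and only if its probabilities are algebraic. For arbitrary payoffs, the generically purifiable equilibria form a countable dense set. Both directions use the explicit description of feasible rewards in regularized Markov games, which comes from multi-agent inverse reinforcement learning.

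## 1 Introduction

Repeated games are the standard model of cooperation between self-interested agents. Many results about them rely on *belief-free* equilibria, in which each player mixes so that her opponent is always indifferent. These equilibria underlie folk theorems with private monitoring [Piccione, 2002; Ely and Välimäki, 2002; Ely et al., 2005]. Their strategies are known in evolutionary game theory as equalizers [Boerlijst et al., 1997; Press and Dyson, 2012].

An indifferent player has no reason of her own to use the prescribed probabilities. The classical response is purification [Harsanyi, 1973]: each player observes a small private payoff shock, chooses a strict best response, and only appears to randomize. Regular stationary equilibria of Markov games can be purified [Doraszelski and Escobar, 2010]. Belief-free equilibria lie in a continuum, so they are not regular.

Bhaskar et al. [2008] studied the memory-one equilibria of Ely and Välimäki under perfect monitoring. For almost all shock distributions, such an equilibrium is not a limit of memory-one equilibria of the perturbed games. If it is completely mixed, it is a limit of equilibria with infinite memory. Neither result covers players who remember two periods, or a thousand. To our knowledge, this case has remained open. Appendix B discusses related work.

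We approach it with an idea from inverse reinforcement learning. Freihaut and Ramponi [2025] describe all rewards under which a given profile is an equilibrium of an entropy-regularized Markov game. In their description the value function is a free parameter, and only averages over the opponent's action are constrained. Payoff shocks act as a regularizer, so the description applies to purification. Our first question is:

> **(Q1)** *Which equilibria can be limits of finite-memory equilibria of the perturbed games?*

We keep the reward fixed and treat the regularizer as the unknown. Counting the dimension of its feasible set shows that each finite automaton purifies only finitely many completely mixed equilibria for a non-negligible set of shock distributions. Their probabilities are algebraic over the parameters of the game.

This extends the memory-one impossibility to all finite memories, apart from countably many candidates. It leads to the second question:

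> **(Q2)** *Does finite memory ever suffice?*

If the parameters are algebraic, it suffices for every candidate. We use the free value function to build an automaton whose incentive constraints evaluate integer polynomials. The perturbed equilibria then converge to a chosen root.

As an illustration, let cooperation cost $1/2$ and give the opponent $3/2$, with discount factor $2/3$. For each $\kappa\in(0,1/2)$, it is an equilibrium to cooperate with probability $\kappa+1/2$ after the opponent cooperates, and with probability $\kappa$ otherwise. For generic shocks, finite memory purifies this equilibrium if $\kappa=1/3$ or $\kappa=\sqrt2/4$, but not if $\kappa=1/e$.

## 2 Preliminaries

The main symbols are collected in Appendix A.

**Markov games.** A game $\mathcal G$ has finitely many players and states, actions $\{C,D\}$ for each player, rewards $R_i$, transitions $P$ and a discount factor $\delta\in(0,1)$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these numbers. A stationary profile $\pi$ specifies the probability $\pi_i(s)$ that player $i$ plays $C$ in state $s$. It is *completely mixed* if all these probabilities lie in $(0,1)$. We write $R_i^\pi(s,a)$ and $P_i^\pi(\cdot\mid s,a)$ for the reward and transition when $i$ plays $a$, averaged over the other players' actions.

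**Perturbed games.** In the $\varepsilon$-game, each player privately observes a shock $z$ in each period and gains $\varepsilon z$ if she plays $C$. Shocks are independent with distribution $F$, which has a smooth positive density on a compact interval. A cutoff rule that cooperates with probability $p$ collects $\varepsilon H(p)$ in expectation, where
$$H(p)=\int_{1-p}^1F^{-1}(t)\,dt .$$
Additive constants in $H$ do not affect behavior. We therefore represent shock distributions by
$$\mathcal H=\{H\in C^\infty[0,1]:H''<0\},$$
which is a Baire space in the $C^\infty$ topology. A set is *meagre* if it is a countable union of nowhere dense sets. An *equilibrium* of the $\varepsilon$-game is a stationary profile of cutoff rules that are best responses from every state.

**The repeated prisoners' dilemma.** The outcomes are $O=\{CC,CD,DC,DD\}$, with player 1's action first, and they are publicly observed. For $g,\ell>0$, the payoffs are
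$$u_1(CC)=1,\quad u_1(CD)=-\ell,\quad u_1(DC)=1+g,\quad u_1(DD)=0,\quad u_2(ab)=u_1(ba).$$

**Memory.** A finite automaton has a state set $S$, an initial state and a transition map $\tau:S\times O\to S$. It turns the repeated game into a Markov game with $\mathbb F=\mathbb Q(g,\ell,\delta)$. Equilibria of this Markov game are equilibria of the repeated game against arbitrary deviations. The automaton has *finite recall* if, for some $m$, the last $m$ outcomes determine its state.

**Belief-free equilibria.** Let $p_o$ and $q_o$ be the cooperation probabilities of players 1 and 2 after outcome $o$. The completely mixed Ely–Välimäki equilibria form the set $\mathcal B$ of pairs $\sigma=(p,q)\in(0,1)^8$ with
$$q_{ab}=\delta^{-1}\mathbf 1_{\{b=C\}}+\kappa_1-\lambda_1u_1(ab),\qquad p_{ab}=\delta^{-1}\mathbf 1_{\{a=C\}}+\kappa_2-\lambda_2u_2(ab) \tag{1}$$
for some $\kappa_i,\lambda_i\in\mathbb R$. Each of $p$ and $q$ ranges over an open subset of a plane, which is nonempty for $\delta$ near one. Since $q_{CC}-q_{DD}<1$ and $p_{CC}-p_{DD}<1$, we have $\lambda_i>0$.

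Put $\Delta_i=1/(\delta\lambda_i)$, $X_D=\kappa_1/((1-\delta)\lambda_1)$ and $X_C=X_D+\Delta_1$. Then (1) gives
$$\bar V_1(o):=q_oX_C+(1-q_o)X_D,\qquad u_1(ab)+\delta\bar V_1(ab)=X_b. \tag{2}$$
So player 1 is always indifferent, and $\bar V_1$ is her value. We define $\bar V_2$ symmetrically.

**Purification.** An automaton *purifies* $\sigma\in\mathcal B$ under $H$ if it carries equilibria of $\varepsilon_n$-games, with $\varepsilon_n\downarrow0$, whose cooperation probabilities converge to those of $\sigma$ after every nonempty history. First-period play is not part of $\sigma$.

## 3 Feasible shock distributions in Markov games

This section addresses (Q1). Define
$$\psi^H_C(p)=H(p)+(1-p)H'(p),\qquad \psi^H_D(p)=H(p)-pH'(p).$$

**Lemma 3.1 (Feasible rewards).** *A completely mixed profile $\pi$ is an equilibrium of the $\varepsilon$-game if and only if there are functions $V_i$ on the states such that, for all $i,s,a$,*
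$$R_i^\pi(s,a)=-\varepsilon\psi^H_a(\pi_i(s))+V_i(s)-\delta\sum_{s'}P_i^\pi(s'\mid s,a)V_i(s'). \tag{3}$$

When $H$ is the entropy, $-\psi_a^H$ is the log-probability of $a$, and (3) is the average-reward identity of Freihaut and Ramponi [2025, Section 3.2]. For fixed $\pi$ and $\varepsilon$, the identity is affine in $(H,V)$. The regularizers that support $\pi$ therefore lie in an affine space. We show that its codimension is at least the number of distinct probabilities used by $\pi$, whatever the rewards are. This gives the following result.

**Theorem 3.2 (Limits of perturbed equilibria).** *For every game $\mathcal G$ there is a finite set $E$ of completely mixed profiles such that:*

1. *Every profile in $E$ has coordinates algebraic over $\mathbb F$.*
2. *If $\pi\notin E$ is completely mixed, the set of $H$ under which $\pi$ is a limit of equilibria as $\varepsilon\downarrow0$ is nowhere dense.*
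3. *For $H$ outside a meagre set, there are only countably many completely mixed limits.*

The theorem makes no genericity assumption on the game. This matters here, because a repeated game has the same rewards in every state of the automaton.

**Corollary 3.3.** *If some probability of $\sigma\in\mathcal B$ is transcendental over $\mathbb Q(g,\ell,\delta)$, then for $H$ outside a meagre set no finite automaton purifies $\sigma$. Moreover, for $H$ outside a meagre set, finite automata purify only countably many elements of $\mathcal B$.*

The proofs are in Appendix C.

## 4 Purification with finite recall?

We now turn to (Q2). For $q\in(0,1)^O$, define the three odds ratios
$$\rho_o(q)=\frac{q_o/(1-q_o)}{q_{CC}/(1-q_{CC})},\qquad o\in\{CD,DC,DD\}.$$

**Definition 4.1.** A strategy $q^*$ as in (1) is *pinned* if there are integer polynomials $A,A'$ in three variables with the following property. The map $q\mapsto(A(\rho(q)),A'(\rho(q)))$, restricted to the plane (1), has an isolated zero of nonzero Brouwer degree at $q^*$. The definition for $p^*$ is the same. An equilibrium is pinned if both of its strategies are.

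**Theorem 4.2 (Construction).** *For every pinned $\sigma^*\in\mathcal B$, one finite-recall automaton purifies $\sigma^*$ under an open dense set of $H$. The approximating equilibria exist for all sufficiently small $\varepsilon$.*

To see the idea, write the value function in (3) as $\bar V_i+\varepsilon w_i$. Take two states with the same last outcome and subtract their indifference conditions. To leading order the shock terms cancel. What remains is a linear equation in $w_i$ whose coefficients are the opponent's probabilities. The transitions of the automaton determine which such equations appear, and we choose them to evaluate the polynomials of Definition 4.1.

Finite recall also requires that differences between states eventually be forgotten. We arrange this through two pairs of states. The states in each pair have identical continuations and play different, nearby equilibria of the same one-shot game.

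**Lemma 4.3.** *Pinned equilibria are dense in $\mathcal B$. If $g,\ell,\delta$ are algebraic, every element of $\mathcal B$ with algebraic probabilities is pinned.*

Together with Section 3, this gives our main result.

**Theorem 4.4 (Finite-memory purification).** *Let $\mathcal B^\circ$ be the set of $\sigma\in\mathcal B$ that some finite-recall automaton purifies under an open dense set of $H$. Then $\mathcal B^\circ$ is countable and dense in $\mathcal B$. If $g,\ell,\delta$ are algebraic, the following are equivalent for $\sigma\in\mathcal B$:*

1. *All eight probabilities of $\sigma$ are algebraic.*
2. *$\sigma\in\mathcal B^\circ$.*
3. *The set of $H$ under which some finite automaton purifies $\sigma$ is not meagre.*

The obstruction comes from keeping the memory bounded as the shocks vanish. It disappears if the recall may depend on $\varepsilon$.

**Corollary 4.5.** *Fix any $\sigma\in\mathcal B$. For $H$ in an open dense set, the $\varepsilon$-games have finite-recall equilibria that converge to $\sigma$ as $\varepsilon\downarrow0$, uniformly over nonempty histories.*

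For generic shocks, the infinite memory used by Bhaskar et al. [2008] is therefore unnecessary at each small positive noise level. The proofs are in Appendix D.

## 5 Conclusion and future work

We determined when finite memory purifies the completely mixed Ely–Välimäki equilibria for generic shocks. With algebraic parameters, it does so exactly for the algebraic equilibria, and general finite automata achieve no more than finite recall. Three questions remain.

**Transcendental parameters.** We show that $\mathcal B^\circ$ is dense and that its elements are algebraic over $\mathbb Q(g,\ell,\delta)$. If some parameter is transcendental, we do not know whether $\mathcal B^\circ$ contains every such equilibrium.

**Exceptional shocks.** Our construction excludes the distributions that satisfy one polynomial equation. It may be possible to cover them with other automata.

**Boundary equilibria and monitoring.** We do not treat equilibria that prescribe pure actions after some outcomes, or games with private monitoring.

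## Contents of Appendix

Appendix A lists notation, and Appendix B reviews related work. Appendices C and D prove the results of Sections 3 and 4. Appendix E states the standard facts used in the proofs.

## A Notation and Symbols

| Symbol | Meaning |
|---|---|
| $H$, $\varepsilon$ | Regularizer induced by the shocks, and their size |
| $f=-H'/\delta$ | Rescaled cutoff function, with $f'>0$ |
| $\mathcal B$ | Completely mixed Ely–Välimäki equilibria |
| $\theta_o$, $\eta_o$ | Odds $q_o/(1-q_o)$ and $p_o/(1-p_o)$ |
| $\rho$ | Odds ratios relative to $CC$ |
| $o(s)$ | Label of state $s$, equal to the last outcome |
| $w_i$, $\xi_i$ | First-order value correction, and $\xi_i(s)=w_i(s)-w_i(o(s))$ |

## B Related Work

**Purification in dynamic games.** The closest work is Bhaskar et al. [2008], whose two results are described in the introduction. Doraszelski and Escobar [2010] prove regularity and purification for generic rewards, which does not cover the equilibria studied here. With sequential moves, purifiability and bounded memory force Markov behavior [Bhaskar, 1998; Bhaskar et al., 2013]. Our construction relies on simultaneous moves, since two states with the same continuation must be able to play differently. Pęski [2012] proves an anti-folk theorem for finite-past strategies under rich private monitoring.

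**Inverse reinforcement learning.** Feasible reward sets were studied by Metelli et al. [2021] and, with entropy regularization, by Cao et al. [2021]. We start from the multi-agent form of Freihaut and Ramponi [2025]. Related inversions go back to Hotz and Miller [1993]. The equivalence between shocks and regularizers is standard [Hofbauer and Sandholm, 2002]. We claim no novelty for Lemma 3.1.

**Algebraic methods.** Blume and Zame [1994] use semialgebraic dimension arguments for equilibrium refinements. Interpolation as a way of handling colliding evaluation points appears in Grigoriev and Yakovenko [1998]. Encoding polynomials in linear systems is classical [Valiant, 1979]. Datta [2003] encodes algebraic varieties in equilibria by designing payoffs. Here the $2\times2$ stage game is fixed, and only the memory is designed.

## C Proofs of Section 3

**Proof of Lemma 3.1.** Against stationary opponents, player $i$ faces a Markov decision problem. Put $Q_a=R_i^\pi(s,a)+\delta\sum_{s'}P_i^\pi(s'\mid s,a)V_i(s')$. Her Bellman equation is
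$$V_i(s)=\max_{p\in[0,1]}\{pQ_C+(1-p)Q_D+\varepsilon H(p)\},$$
and its unique solution is her optimal value. By strict concavity, an interior $p$ is the maximizer exactly when $Q_D-Q_C=\varepsilon H'(p)$.

The functions $\psi_a^H$ satisfy
$$\psi_C^H-\psi_D^H=H',\qquad p\psi_C^H+(1-p)\psi_D^H=H. \tag{4}$$
So the Bellman equation holds with maximizer $\pi_i(s)$ if and only if $V_i(s)-Q_a=\varepsilon\psi_a^H(\pi_i(s))$ for both actions. This is (3). ∎

**Proof of Theorem 3.2.** Let $N$ be the number of player–state pairs. Let $\mathcal P$ be the space of real polynomials of degree less than $2N$. Define
$$Z=\{(\pi,G,\varepsilon)\in(0,1)^N\times\mathcal P\times(0,\infty):\ (3)\text{ holds for some }V,\text{ with }G\text{ in place of }H\}.$$
No concavity is imposed on $G$. The set $Z$ is semialgebraic over $\mathbb F$.

*Step 1: $\dim Z\le2N+1$.* Fix $\varepsilon$, and fix $\pi$ with exactly $r$ distinct coordinates. The set of feasible $G$ is empty or affine. Its direction space $L$ consists of those $G$ for which some $V$ satisfies
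$$\varepsilon\psi_a^G(\pi_i(s))=V_i(s)-\delta\sum_{s'}P_i^\pi(s'\mid s,a)V_i(s')\qquad\text{for all }i,s,a.$$

Suppose that $G\in L$ vanishes at the $r$ coordinates. Average the equation over $a$ with player $i$'s own probabilities. By (4), this gives $V_i=\delta P^\pi V_i$, where $P^\pi$ is the transition matrix under $\pi$. Hence $V=0$. Then both $\psi_a^G$ vanish at the coordinates, and so does $G'$.

Thus evaluation at the $r$ coordinates maps $L$ to $\mathbb R^r$ with a kernel of dimension at most $2N-2r$. It follows that $\dim L\le2N-r$. The profiles with $r$ distinct coordinates form a set of dimension $r$, and $\varepsilon$ adds one dimension. The claim follows from Fact E.1.

*Step 2: the limit set.* Let
$$Z_0=\{(\pi,G)\in(0,1)^N\times\mathcal P:(\pi,G,0)\in\overline Z\}.$$
Since $Z_0\times\{0\}\subset\overline Z\setminus Z$, we have $\dim Z_0\le2N$.

Let $E$ be the set of $\pi$ whose fibre $Z_0(\pi)\subset\mathcal P$ has nonempty interior. These fibres have dimension $2N$, so $E$ is finite. It is also semialgebraic over $\mathbb F$, which proves part 1.

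*Step 3: smooth regularizers.* Let $I_\pi H\in\mathcal P$ be the Hermite interpolant of $H$ at the $2N$ nodes obtained by listing each coordinate of $\pi$ twice. It matches $H$ and $H'$ at every coordinate. So every completely mixed equilibrium $\pi$ of the $\varepsilon$-game satisfies $(\pi,I_\pi H,\varepsilon)\in Z$.

The interpolant is continuous in $\pi$ even where coordinates collide (Fact E.2). Every completely mixed limit $\pi$ therefore satisfies
$$(\pi,I_\pi H)\in Z_0. \tag{5}$$
For $\pi\notin E$, the fibre $Z_0(\pi)$ is closed and has empty interior. The map $I_\pi$ is continuous, and $I_\pi(H+G)=I_\pi H+G$ for $G\in\mathcal P$. Hence the set of $H$ satisfying (5) is closed and has empty interior. This proves part 2.

*Step 4: a fixed generic regularizer.* Partition $Z_0$ into finitely many smooth manifolds, and cover each by countably many compact subsets $K$. On each manifold consider the smooth map $\Theta_H(\pi,G)=G-I_\pi H$.

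The set of $H$ for which $\Theta_H$ has no critical zero in $K$ is open. It is dense by Sard's theorem, because $\Theta_{H+G_0}=\Theta_H-G_0$ for $G_0\in\mathcal P$. So for $H$ outside a meagre set, all zeros are regular. The manifolds have dimension at most $\dim\mathcal P$, so regular zeros are isolated in their manifold. By (5), this proves part 3. ∎

**Proof of Corollary 3.3.** Restrict an automaton to the states reached by nonempty histories. These states are closed under transitions. If the automaton purifies $\sigma$, the limit profile on them is determined by $\sigma$ and is completely mixed. All eight probabilities of $\sigma$ occur among its coordinates. Apply Theorem 3.2 and take the union over the countably many finite automata. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 4.2

Fix a pinned $\sigma^*=(p^*,q^*)$. Let $A^1_1,A^1_2$ pin $q^*$, and let $A^2_1,A^2_2$ pin $p^*$. Throughout, $\sigma=(p,q)$ ranges over a small neighborhood of $\sigma^*$ in $\mathcal B$. We write $\theta_o=q_o/(1-q_o)$ and $\eta_o=p_o/(1-p_o)$.

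The proof has six steps:

1. Choose three labels.
2. Encode the polynomials in linear equations.
3. Build the automaton.
4. Rescale its equilibrium conditions.
5. Solve all but four of these conditions.
6. Solve the last four by moving $\sigma$.

**Step 1: labels.** Equation (1) gives
$$q_{CC}>q_{DC},\qquad q_{CD}>q_{DD},\qquad p_{CC}>p_{CD},\qquad p_{DC}>p_{DD}.$$
There is an outcome $o_3$ with $p^*_{o_3}\ne p^*_{CC}$ and $q^*_{o_3}\ne q^*_{CC}$. Indeed, if both $DC$ and $CD$ fail, then $p^*_{CC}=p^*_{DC}$ and $q^*_{CC}=q^*_{CD}$, so $DD$ works. Let $o_1,o_2$ be the two outcomes other than $CC$ and $o_3$.

**Step 2: polynomials as linear equations.** A *variable* has a label in $O$ and a value $(\xi_1,\xi_2)\in\mathbb R^2$. A *row* has a label $o$ and points to one or more variables with distinct labels. It imposes the equations
$$\theta_o(\xi_1^{CC}-\xi_1^{DC})+\xi_1^{CD}-\xi_1^{DD}=0,\qquad \eta_o(\xi_2^{CC}-\xi_2^{CD})+\xi_2^{DC}-\xi_2^{DD}=0. \tag{6}$$
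Here $\xi^c$ is the value of its variable with label $c$, or zero if there is none.

All coefficients in (6) are nonzero. So a row that points to exactly one new variable defines that variable. We require that rows labelled $o_1$ or $o_2$ point only to variables labelled $CC$ or $DD$.

Two operations on variables labelled $CC$ respect this requirement.

*(a) Multiplication.* Start from a value $(x_1,x_2)$. A row with any label $o\ne CC$ defines a $DD$-variable with value $(\theta_ox_1,\eta_ox_2)$. From it, a row labelled $CC$ defines a $CC$-variable with value
$$(\rho_o(q)x_1,\ \rho_o(p)x_2).$$

*(b) Subtraction.* Start from values $x$ and $x'$, where $x$ may be absent and is then zero. From $x'$, a row labelled $o\in\{CC,o_3\}$ defines a $DC$-variable with value $(x_1',-\eta_ox_2')$. From this variable and $x$, a row labelled $CC$ defines a $DD$-variable with value $(\theta_{CC}(x_1-x_1'),\ \eta_{CC}x_2-\eta_ox_2')$. One more row labelled $CC$ defines a $CC$-variable with value
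$$(x_1-x_1',\ x_2-(\eta_o/\eta_{CC})x_2').$$
With $o=CC$ this gives subtraction and negation. With $o=o_3$ and $x$ absent, followed by negation, it gives multiplication by $(1,\rho_{o_3}(p))$.

Put $t^1=(1,\rho(q))$ and $t^2=(\rho_{o_3}(p),\rho(p))$. By composing the two operations, we can compute $(A(t^1)x_1,A(t^2)x_2)$ from $x$ for any $A\in\mathbb Z[T_0,T_{CD},T_{DC},T_{DD}]$. For $j=1,2$, choose
$$A_j=(T_0-T_{o_3})A_j^1+(T_0-1)A_j^2 .$$
Then
$$A_j(t^1)=(1-\rho_{o_3}(q))\,A^1_j(\rho(q)),\qquad A_j(t^2)=(\rho_{o_3}(p)-1)\,A^2_j(\rho(p)). \tag{7}$$
The first factor in each product is nonzero by Step 1.

We form two blocks of variables and rows. To *link* a new variable to an old one means to define it by a row labelled $CC$ that points to just these two.

- **Block 1** starts with a free variable $z_1$ labelled $o_1$. Link to it a variable $z_2$ labelled $o_2$, and then a variable $y_1$ labelled $CC$.
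- **Block 2** starts with a free variable $y_2$ labelled $CC$.
- **Each block $j$** continues by linking a variable $e_j$, labelled $DC$, to $y_j$. It then applies $A_j$ to $y_j$. It ends with a *closing row*, labelled $CC$, that points only to the result.

Each block has as many rows as variables. In order of creation, call the variables $v_1=z_1,v_2=z_2,\dots,v_M$ and the rows $r_1,\dots,r_M$. Row $r_k$ points only to variables of index at most $k+1$.

The non-closing rows form a triangular system with nonzero pivots. For each player $i$, they express every variable of block $j$ as a multiple of $\xi_i(e_j)$. The multipliers for $z_1,z_2,y_1,y_2$ are nonzero and do not depend on $A_1,A_2$. After this substitution, the left side of closing row $j$ for player $i$ is a nonzero multiple of
$$A_j(t^i)\,\xi_i(e_j). \tag{8}$$

**Step 3: the automaton.** There are four *base states*, identified with $O$ and labelled by themselves. The *extra states* are:

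- the variables and rows of Step 2, with their labels;
- states $h_1,\dots,h_M$ labelled $CC$;
- states $n_1,n_2$ labelled $CD$.

Write $o(s)$ for the label of $s$. Rows keep their pointers, and we add the pointers
$$h_k\to r_k\ \ (k\le M),\qquad v_{k+2}\to h_k\ \ (k\le M-2),\qquad n_1\to h_{M-1},\qquad n_2\to h_M .$$
Every pointer goes backwards in the order $v_1,v_2,r_1,h_1,v_3,r_2,h_2,\dots,n_1,n_2$. So the pointer graph is acyclic. The only extra states without pointers are $z_1$ and $z_2$.

Define the transitions by
$$\tau(s,c)=\begin{cases}n_j&\text{if }o(s)=o_j\text{ and }c=CD,\quad j\in\{1,2\},\\ e_j&\text{if }o(s)=o_j\text{ and }c=DC,\quad j\in\{1,2\},\\ s'&\text{if }s\text{ points to a state }s'\text{ labelled }c,\\ c&\text{otherwise.}\end{cases}$$
Call the first two cases *resets*. They do not conflict with the third case, because states labelled $o_1$ or $o_2$ point only to labels $CC$ and $DD$. The label of $\tau(s,c)$ is always $c$. Any base state can be the initial state.

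This automaton has finite recall. Let $m$ be the number of extra states, and consider the last $m+1$ outcomes. They determine whether any of the last $m$ transitions was a reset. If one was, they determine the state from that point on. If none was, the run has exhausted any path of pointers, reached a base state and stayed among the base states. Its state is then the last outcome.

**Step 4: equilibrium conditions.** We look for a solution of (3) of the form
$$V_i(s)=\bar V_i(o(s))+\varepsilon w_i(s),\qquad p(s)=p_{o(s)}+\varepsilon\dot p(s),\qquad q(s)=q_{o(s)}+\varepsilon\dot q(s).$$
Here $\bar V_i$ is the value of $\sigma$. The unknowns are $\sigma,w,\dot p,\dot q$. On the base states we impose
$$w_1(DC)=w_1(DD)=w_2(CD)=w_2(DD)=0.$$
Write $w_i^c(s)=w_i(\tau(s,c))$ and $\xi_i(s)=w_i(s)-w_i(o(s))$.

Substitute into (3), use (2) and divide by $\varepsilon$. Player 1's conditions become exactly
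$$w_1(s)-\Delta_1\dot q(s)-\delta\big[q(s)w_1^{aC}(s)+(1-q(s))w_1^{aD}(s)\big]=\psi_a^H(p(s)),\qquad a\in\{C,D\}. \tag{9}$$
Player 2's conditions are symmetric.

At $\varepsilon=0$, the equations for action $D$ determine $(\dot p,\dot q)$, with nonzero coefficients $-\Delta_i$. By the implicit function theorem, they locally define $(\dot p,\dot q)$ as smooth functions of $(\sigma,w,\varepsilon)$.

With $f=-H'/\delta$, the remaining equations are the differences between the two actions:
$$\begin{aligned}q(s)\,(w_1^{CC}-w_1^{DC})(s)+(1-q(s))\,(w_1^{CD}-w_1^{DD})(s)&=f(p(s)),\\ p(s)\,(w_2^{CC}-w_2^{CD})(s)+(1-p(s))\,(w_2^{DC}-w_2^{DD})(s)&=f(q(s)).\end{aligned} \tag{10}$$
We keep (10) at the base states. At each extra state $s$, we subtract the equations of the base state $o(s)$.

If $s$ has pointers, its successors differ from those of $o(s)$ exactly at the pointers. At $\varepsilon=0$, the subtracted equations are therefore (6) for the pointers of $s$, multiplied by $1-q_{o(s)}$ and $1-p_{o(s)}$ respectively.

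The state $z_j$ has the same successors as $o_j$. There we also divide the subtracted equations by $\varepsilon$. Put
$$B_{ij}=(w_i^{CC}-w_i^{CD}-w_i^{DC}+w_i^{DD})(o_j).$$
Player 1's equation at $z_j$ becomes
$$B_{1j}\,\big(\dot q(z_j)-\dot q(o_j)\big)=f[p(z_j),p(o_j)]\,\big(\dot p(z_j)-\dot p(o_j)\big),$$
where $f[\cdot,\cdot]$ is the divided difference, a smooth function. Player 2's equation is symmetric.

At $\varepsilon=0$, equation (9) gives $\dot q(z_j)-\dot q(o_j)=\xi_1(z_j)/\Delta_1$. Likewise $\dot p(z_j)-\dot p(o_j)=\xi_2(z_j)/\Delta_2$. The limiting equations at $z_j$ are thus
$$B_{1j}\frac{\xi_1(z_j)}{\Delta_1}=f'(p_{o_j})\frac{\xi_2(z_j)}{\Delta_2},\qquad B_{2j}\frac{\xi_2(z_j)}{\Delta_2}=f'(q_{o_j})\frac{\xi_1(z_j)}{\Delta_1}. \tag{11}$$

We now have a system that is smooth through $\varepsilon=0$ and equivalent to (3) for $\varepsilon>0$.

**Step 5: all equations except the closing rows.** Omit the four equations of the two closing rows. The rest is a square system in $w$. We show that it has a solution with nonsingular Jacobian at $(\sigma^*,0)$, for an open dense set of $H$. In this step we drop the stars.

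Eliminate unknowns in the following order. Every elimination has nonzero pivots.

1. The equations at $h_k$ give $\xi_i(r_k)=0$. The equations at $v_3,\dots,v_M,n_1,n_2$ give $\xi_i(h_k)=0$.
2. The non-closing rows express all variables through $\xi_i(e_1)$ and $\xi_i(e_2)$.
3. At the base states $o\in\{CC,o_3\}$, equation (10) reads
$$q_ow_1(CC)+(1-q_o)w_1(CD)=f(p_o),\qquad p_ow_2(CC)+(1-p_o)w_2(DC)=f(q_o).$$
By Step 1, this determines the four free base values. They are linear in the values of $f$.
4. The equations at the base state $o_j$ determine $\xi_i(n_j)$. They give
$$(1-q_{o_j})B_{1j}=w_1(CC)-f(p_{o_j})-\xi_1(e_j),\qquad p_{o_j}B_{2j}=f(q_{o_j})-w_2(DC)-\xi_2(e_j).$$

The four equations (11) remain, in the four unknowns $\xi_i(e_j)$. We seek a solution in which all four unknowns are nonzero.

Set $x=\xi_2(e_1)/\xi_1(e_1)$. Both $z_1$ and $z_2$ belong to block 1, so $\xi_2(z_j)/\xi_1(z_j)$ is a nonzero constant times $x$. Hence (11) takes the form
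$$\xi_1(e_j)=\alpha_{1j}+\beta_{1j}x,\qquad \xi_2(e_j)=\alpha_{2j}+\beta_{2j}/x,\qquad j=1,2. \tag{12}$$
The $\alpha_{ij}$ are linear forms in the numbers $f(p_o)$ and $f(q_o)$. The coefficients $\beta_{1j}$ and $\beta_{2j}$ are nonzero constants times $f'(p_{o_j})$ and $f'(q_{o_j})$ respectively, so they are nonzero.

For $j=1$, system (12) reduces to the cubic equation
$$\Gamma(x):=\beta_{11}x^3+\alpha_{11}x^2-\alpha_{21}x-\beta_{21}=0.$$
It has a real root, and every root is nonzero.

Let $\Phi$ be the product of the discriminant of $\Gamma$ and its resultants with
$$\beta_{11}x+\alpha_{11},\qquad\beta_{12}x+\alpha_{12},\qquad\alpha_{22}x+\beta_{22},$$
each regarded as having formal degree one. If $\Phi\neq0$, a real root of $\Gamma$ is simple and makes all four $\xi_i(e_j)$ nonzero. Since $(\xi_1(e_1),x)$ are then local coordinates in place of $(\xi_1(e_1),\xi_2(e_1))$, the simple root gives a solution with nonsingular Jacobian.

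It remains to show that $\Phi\ne0$ generically. The quantity $\Phi$ is a polynomial in the values of $f$ and $f'$ at the distinct numbers among the $p_o,q_o$. Formally set all these values of $f$ to zero and all these values of $f'$ to one. Then every $\alpha_{ij}$ vanishes, $\Gamma=\beta_{11}x^3-\beta_{21}$, and every factor of $\Phi$ is nonzero. So $\Phi$ is not the zero polynomial.

Its arguments can be varied independently by small changes of $H$. Therefore $\{H:\Phi\ne0\}$ is open and dense.

**Step 6: the closing rows.** Fix $H$ with $\Phi\ne0$. The implicit function theorem gives a smooth solution $w(\sigma,\varepsilon)$ of the system of Step 5 near $(\sigma^*,0)$. Substituting it in the four omitted equations defines a continuous map $\Psi(\sigma,\varepsilon)\in\mathbb R^4$.

By (7) and (8), the components of $\Psi(\sigma,0)$ are nonvanishing continuous functions times
$$A^1_1(\rho(q)),\qquad A^1_2(\rho(q)),\qquad A^2_1(\rho(p)),\qquad A^2_2(\rho(p)).$$
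So $\sigma^*$ is an isolated zero of $\Psi(\cdot,0)$ in the four-dimensional set $\mathcal B$. Up to sign, its degree is the product of the two degrees in Definition 4.1, which is nonzero.

By homotopy invariance, every small ball around $\sigma^*$ contains a zero of $\Psi(\cdot,\varepsilon)$ once $\varepsilon$ is small enough. Choose zeros $\sigma(\varepsilon)\to\sigma^*$. The corresponding $w,\dot p,\dot q$ stay bounded. Hence $p(s)\to p^*_{o(s)}$ and $q(s)\to q^*_{o(s)}$ at every state. For small $\varepsilon$ these profiles are completely mixed, and by Lemma 3.1 they are equilibria. ∎

### D.2 Proof of Lemma 4.3

By symmetry it suffices to treat $q$. Its plane has direction space $U=\operatorname{span}(\mathbf 1,u_1)$. We regard $\rho$ as a map on this plane. Products and quotients of vectors are taken coordinatewise.

**Points where $\rho$ is an immersion.** Near such a point, two coordinates of $\rho$ form a chart. Wherever both are algebraic, their integer minimal polynomials pin the point, because minimal polynomials have simple roots. So pinned points are dense in the set where $\rho$ is an immersion, and every algebraic point of that set is pinned.

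**The remaining points.** Put $\omega=q(\mathbf 1-q)$. The map $\log\rho$ is the vector of log-odds modulo $\mathbf 1$. Its derivative in direction $d\in U$ is $d/\omega$ modulo $\mathbf 1$. So $\rho$ fails to be an immersion at $q$ exactly when $\omega\in U$.

Assume that $\omega\in U$. Choose $d\in\{\mathbf 1,u_1\}$ independent of $\omega$, and use the coordinates $q+sd+t\omega$. At the origin $\partial_t\rho=0$, and modulo $\mathbf 1$,
$$\partial_s\log\rho=d/\omega,\qquad\partial_t^2\log\rho=2q-\mathbf 1,\qquad\partial_s\partial_t\log\rho=(2q-\mathbf 1)d/\omega. \tag{13}$$

We claim that these three vectors are independent modulo $\mathbf 1$. After multiplication by $\omega$, the claim is that $U+qU=\mathbb R^4$. Let $\chi=\mathbf 1_{\{b=C\}}$. By (1), $U=\operatorname{span}(\mathbf 1,\chi-\delta q)$. Since $q-q^2\in U$, we have $q^2\in\operatorname{span}(\mathbf 1,\chi,q)$. Therefore
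$$U+qU=\operatorname{span}(\mathbf 1,\chi,q,q\chi).$$
This is all of $\mathbb R^4$, because $q_{CC}\ne q_{DC}$ and $q_{CD}\ne q_{DD}$.

In particular, $\rho$ is an immersion at $(0,t)$ for small $t\ne0$. This completes the proof of density.

Now suppose that $q$ and $g,\ell,\delta$ are algebraic. Apply to each coordinate of $\rho$ the integer minimal polynomial of its value at $q$, and call the resulting map $Y(s,t)\in\mathbb R^3$. This operation is a local diffeomorphism of the target. So $Y$ and $\partial_tY$ vanish at the origin, and by (13) the vectors
$$Y_1=\partial_sY,\qquad Y_2=\tfrac12\partial_t^2Y,\qquad Y_3=\partial_s\partial_tY$$
at the origin are independent. Their entries are algebraic. Put $Y_4=\frac16\partial_t^3Y(0,0)$.

Take an integer linear form $L_1$ with $L_1Y_1\ne0$. Near the origin, $L_1Y=0$ is a smooth curve
$$s=kt^2+k't^3+O(t^4),\qquad k=-L_1Y_2/L_1Y_1 .$$
Along this curve,
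$$Y=(kY_1+Y_2)\,t^2+(k'Y_1+kY_3+Y_4)\,t^3+O(t^4).$$
For all but one value of $k$, the vector $kY_3+Y_4$ lies outside $\operatorname{span}(Y_1,Y_2)$. Choose $L_1$ to avoid that value. The two displayed coefficients are then independent, and they form a basis of $\ker L_1$.

Complete $L_1$ to a basis $L_1,L_2,L_3$ of integer linear forms with $L_2(kY_1+Y_2)\ne0$. Along the curve, $L_2Y$ vanishes to order exactly two, and
$$L_3Y/L_2Y=\zeta+ct+O(t^2)$$
with $\zeta$ algebraic and $c\neq0$. Let $\mu$ be the integer minimal polynomial of $\zeta$, of degree $n$. Then
$$A=L_1Y,\qquad A'=(L_2Y)^n\,\mu(L_3Y/L_2Y)$$
are integer polynomials in $\rho$. The first has nonzero differential at the origin. Along its zero curve, the second vanishes to the odd order $2n+1$. Their common zero is therefore isolated and has degree $\pm1$, so $q$ is pinned. ∎

### D.3 Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** The set $\mathcal B^\circ$ is dense by Theorem 4.2 and Lemma 4.3. An open dense subset of $\mathcal H$ is not meagre. So by Corollary 3.3, the elements of $\mathcal B^\circ$ are algebraic over the countable field $\mathbb Q(g,\ell,\delta)$, and $\mathcal B^\circ$ is countable.

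For algebraic parameters, statement 1 implies statement 2 by Lemma 4.3 and Theorem 4.2. Statement 2 implies statement 3 because $\mathcal H$ is a Baire space. Statement 3 implies statement 1 by Corollary 3.3. ∎

**Proof of Corollary 4.5.** Choose $o_1,o_2,o_3$ for $\sigma$ as in Step 1 of Appendix D.1. The same choice is valid near $\sigma$.

The quantity $\Phi$ does not depend on the pinning polynomials. It is therefore defined at every equilibrium near $\sigma$, and it is continuous there. By Step 5, it is nonzero at $\sigma$ for an open dense set of $H$.

Fix such an $H$. By Lemma 4.3 there are pinned equilibria $\sigma^k\to\sigma$ at which $\Phi\ne0$. By Step 6 there are numbers $\varepsilon_k\downarrow0$ such that, for every $\varepsilon\le\varepsilon_k$, some finite-recall equilibrium is within $1/k$ of $\sigma^k$ after all nonempty histories. Use this equilibrium for $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$. ∎

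## E Technical Results

**Fact E.1 (Semialgebraic sets; Bochnak et al., 1998).** Let $\mathbb F$ be a subfield of $\mathbb R$.

1. A set defined by a first-order formula in polynomial equations and inequalities over $\mathbb F$ is semialgebraic over $\mathbb F$. If it is finite, its coordinates are algebraic over $\mathbb F$.
2. A semialgebraic set is a finite disjoint union of smooth manifolds. If it has dimension zero, it is finite.
3. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.
4. If all fibres of a semialgebraic surjection $Z\to W$ have dimension at most $k$, then $\dim Z\le\dim W+k$. Equality holds if they all have dimension $k$.

**Fact E.2 (Hermite interpolation; de Boor, 2005).** For smooth $H$ and nodes $x_1,\dots,x_m\in(0,1)$, possibly repeated, there is a unique polynomial of degree less than $m$ that agrees with $H$ at the nodes, counted with multiplicity. Its Newton coefficients are the divided differences
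$$H[x_1,\dots,x_k]=\int H^{(k-1)}(t_1x_1+\dots+t_kx_k)\,dt,$$
where the integral is over the standard simplex, with total mass $1/(k-1)!$. The interpolant is therefore smooth in the nodes. It and its derivatives in the nodes depend continuously on $H\in C^\infty[0,1]$.
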